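# The Exact Convergence Exponent of the Nesterov Method for Asynchronous Pipeline Parallel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous pipeline parallelism keeps every device busy at the price of stale gradients. Ajanthan et al. (2025) proposed a discounted Nesterov method for this setting. They stated that, with learning rate $1/\beta$, it converges at rate $O(1/t)$ on convex $\beta$-smooth functions with bounded gradients, under any fixed delay $\tau$. We determine the exact worst-case exponent of this method for every learning rate, delay, look-ahead length and momentum schedule $1-a/t$, without assuming bounded gradients. The same exponent governs time-varying and stage-dependent delays. For the original method with $\tau\ge1$, the rate $O(1/t)$ holds **if and only if** the learning rate is at most $1/((4\tau-2)\beta)$. At this threshold the last iterate has error at most $(\tau+\frac12)\beta R^2/t$, where $R$ is the initial distance to a minimizer. At learning rate $1/\beta$ the stated theorem fails: the exponent is $2\sqrt{30}-10\approx0.954$ for $\tau=1$, and the method need not converge for $\tau\ge2$.

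## 1 Introduction

Pipeline Parallelism (PP) trains a large model by placing consecutive groups of layers on different devices. In its asynchronous form no device waits for the others, so each gradient is applied several updates after the weights that produced it were read.

Ajanthan et al. (2025) counter this staleness with a variant of Nesterov Accelerated Gradient (NAG) that multiplies the gradient by one minus the momentum coefficient. They report strong results on language models and state an $O(1/t)$ convergence theorem, whose tightness they leave open. Later work studies delayed NAG with constant parameters on quadratics (Gürbüzbalaban et al., 2026) and a randomized nonconvex variant (Ilin and Richtárik, 2026). To our knowledge, the worst-case rate of the discounted method on smooth convex functions has remained unknown.

We determine it. The answer is a formula that involves only a minimization over one scalar. Our contributions are:

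- We prove upper and lower bounds with matching exponents for all parameters of the method. They need no gradient bound, and they cover arbitrary bounded delays and the stage-dependent delays of PipeDream.
- We find the exact range of learning rates that gives $O(1/t)$. In this range we prove an explicit last-iterate bound and, for $\tau\ge2$, identify the exact asymptotic constant.
- We show that the original statement needs this correction. For $\tau\ge2$ it fails on a one-dimensional Huber function.

These results concern this family of methods. The optimal order over all first-order methods, $\tau^2/t^2$, is already known (Section 4).

## 2 Preliminaries

We fix the setting and then recall the method of Ajanthan et al. (2025).

### 2.1 Problem Setup

Let $f$ be convex and $\beta$-smooth on a real Hilbert space, with a minimizer $w^*$ and minimum value $f^*$. The method starts at $w_0=w_1$, and $R=\|w_1-w^*\|$. At step $t$ it queries a point $x_t$. We write $g_t=\nabla f(x_t)$, with $g_t=0$ for $t\le0$, so nothing is applied until the first gradient arrives.

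The worst-case error is
$$
\mathcal E_t=\sup\frac{f(w_{t+1})-f^*}{\beta R^2},
$$
where the supremum is over all finite dimensions, all such $f$ and all $w_1\ne w^*$.

### 2.2 Delayed Gradients

Let $\bar g_t$ be the gradient applied at step $t$, and let $\tau\ge0$ be an integer. We consider three models, and use the first unless stated otherwise.

- **Fixed delay:** $\bar g_t=g_{t-\tau}$.
- **Time-varying delay:** $\bar g_t=g_{t-\tau_t}$ for an arbitrary sequence $0\le\tau_t\le\tau$.
- **Stage-dependent delay:** the coordinates are split into stages, and stage $i$ applies its block of $g_{t-\tau_i}$, where $\max_i\tau_i=\tau$. For PipeDream (Narayanan et al., 2019) with $P$ stages and one update per microbatch, $\tau_i=P-i$.

### 2.3 Discounted Nesterov Accelerated Gradient

The method of Ajanthan et al. (2025) is
$$
d_t=\gamma_t(w_t-w_{t-1}),\qquad w_{t+1}=w_t+d_t-\eta(1-\gamma_t)\nabla f(w_{t-\tau}+d_{t-\tau}),\tag{1}
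$$
with $\gamma_1=0$ and $\gamma_t=(t-2)/t$ afterwards. Their Theorem 1 asserts the rate $O(1/t)$ for $\eta=1/\beta$ when the gradients are bounded.

Their argument arrives at $O(\log t/t)$ and relies on an induction for $\|w_t-w_{t-1}\|=O(1/t)$. The hidden constant in that induction can grow by about $2\eta\|\bar g_t\|$ at every step, so it is not uniform in $t$. Proposition 1 shows that this gap cannot be filled.

## 3 Method

We analyze (1) inside a larger family, which separates the roles of the momentum schedule and the look-ahead.

### 3.1 Nesterov Method with a General Look-ahead

For $a\ge1$ and $m\ge0$, let $\gamma_t=\max\{0,1-a/t\}$ and
$$
d_t=\gamma_t(w_t-w_{t-1}),\qquad x_t=w_t+m\,d_t,\qquad w_{t+1}=w_t+d_t-\eta(1-\gamma_t)\bar g_t.\tag{2}
$$
Method (1) is the case $a=2$, $m=1$. Throughout,
$$
h=\eta\beta,\qquad \kappa=ah .
$$

**Failure of convergence.** If the delay exceeds the look-ahead by too much, the oscillations of the iterates no longer die out.

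**Proposition 1.** *Suppose $\kappa(\tau-m)\ge a-\frac12$. Let $f:\mathbb R\to\mathbb R$ be the Huber function with $f'(x)=\beta\max\{-1,\min\{x,1\}\}$. For every sufficiently large $w_1$, the values $f(w_t)$ do not converge to $f^*$. This applies in particular to (1) with $\eta=1/\beta$ and any $\tau\ge2$.*

*Proof outline.* A convergent run would eventually stay where $f$ is quadratic. There an explicit energy stays bounded away from zero. The full proof is in Appendix A.2.

**Convergence analysis.** For $q\in\mathbb R$ and $r\in[0,1]$, define
$$
\Psi(q,r)=2a-1-2\kappa(\tau-m)r-2q-(1-r)(\kappa r+|q|).\tag{3}
$$
This function is strictly decreasing in $q$. Our exponent is
$$
p=\max\{q\le1:\ \Psi(q,r)\ge0\text{ for all }r\in[0,1]\}.\tag{4}
$$
In the proofs, $r\beta$ is the curvature of $f$ along the trajectory. A negative $p$ means that the worst-case error grows.

**Theorem 1.** *Let $a\ge1$, $m\ge0$, $\eta>0$ and $\tau\ge0$.*

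*(i) There is $C=C(a,m,\tau,h)$ such that, in each of the three delay models and for every convex $\beta$-smooth $f$ with a minimizer,*
$$
f(w_{t+1})-f^*\le C\beta R^2\,t^{-p}\qquad(t\ge1).
$$

*(ii) We always have $\mathcal E_t\ge1/(4ht+2)$. If $p<1$, then for every $q>p$ there are a convex $\beta$-smooth function on $\ell^2$ with a minimizer, a starting point and $c>0$ such that $f(w_t)-f^*\ge ct^{-q}$ for all large $t$. If $q\ge0$, this function can be chosen with bounded gradients.*

*Consequently $\mathcal E_t=t^{-p+o(1)}$, and $\mathcal E_t=O(1/t)$ if and only if $p=1$.*

*Proof outline.* For (i), we bound the excess growth of a Lyapunov function by a nonpositive multiple of $\Psi(p,r)$, up to telescoping terms and summable errors. For (ii), we prescribe a superposition of spirals that decays like $t^{-q/2}$ and interpolate it by a convex function. One extra coordinate lets the method enter this trajectory from rest. The full proofs are in Appendices A.3 and A.4.

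The exponent is exact in the other two delay models as well. For time-varying delays take $\tau_t=\tau$. For stage-dependent delays let $f$ depend only on the most delayed stage.

**Look-ahead as delay correction.** The exponent depends on $\tau$ and $m$ only through $\tau-m$. In this sense the Nesterov look-ahead cancels exactly one step of delay.

**Corollary 1.** *For $a=2$, we have $\mathcal E_t=O(1/t)$ if and only if $\eta\beta\,(4(\tau-m)+2)\le1$.*

*Proof.* Here $\Psi(1,r)=r\,[1-h(4(\tau-m)+2)]+2hr^2$. This is nonnegative on $[0,1]$ exactly when the bracket is. ∎

Ajanthan et al. (2025) raise the question of extrapolating further than $d_t$. Corollary 1 answers it for the query point. The learning rate $1/\beta$ gives $O(1/t)$ exactly when $m\ge\tau+\frac14$. Every learning rate does so exactly when $m\ge\tau+\frac12$.

### 3.2 Explicit Constants

For the original method we obtain explicit constants on the whole admissible range.

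**Theorem 2.** *Let $\tau\ge1$ and $0<\eta\le\frac1{(4\tau-2)\beta}$. For every convex $\beta$-smooth $f$ with a minimizer, the iterates (1) satisfy*
$$
f(w_{t+1})-f^*\le\Big(\frac1{4\eta}+\beta\Big)\frac{R^2}{t}\qquad(t\ge1).
$$
*If $\tau\ge2$, then moreover $\lim_{t\to\infty}t\,\mathcal E_t=1/(4\eta\beta)$.*

*Proof outline.* The query points are running averages of a delayed gradient sequence. The delay then contributes a quadratic form in the gradients, which smoothness absorbs up to boundary terms. The full proof is in Appendix A.5.

At the largest admissible learning rate the bound is $(\tau+\frac12)\beta R^2/t$. For $\tau\ge2$ the transition is abrupt. Up to the threshold, the delay does not affect the limit of $t\,\mathcal E_t$, and above it the limit is infinite. Hence
$$
\min_{\eta>0}\ \lim_{t\to\infty}t\,\mathcal E_t=\tau-\tfrac12\qquad(\tau\ge2).
$$

## 4 Related Work

**Asynchronous data parallel methods.** Delayed gradient descent has error $O(\tau\beta R^2/t)$ on quadratics (Arjevani et al., 2020) and, with averaging, on smooth convex functions (Stich and Karimireddy, 2020). Arjevani et al. also prove the lower bound $\Omega(\tau^2\beta R^2/t^2)$ for linear-span methods. It is attained by waiting for fresh gradients or by mini-batching (Attia et al., 2025). Longer look-aheads appear in Fang et al. (2018), Kluger et al. (2026) and Gürbüzbalaban et al. (2026). The last of these is closest to our work. It proves that delayed NAG with constant parameters loses full acceleration on strongly convex quadratics, and it gives a different method that is optimal up to logarithms. We treat the increasing momentum of (1) and obtain the exact exponent over all smooth convex functions.

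**Pipeline parallel methods.** Method (1) and the question of its tight rate are due to Ajanthan et al. (2025). Ilin and Richtárik (2026) analyze a randomized model of PipeDream, including a stationarity bound for a Nesterov variant under bounded gradients.

**Worst-case analysis of momentum.** Ghadimi et al. (2015) prove the rate $O(1/t)$ for heavy ball, which is essentially the case $a=2$, $\tau=m=0$, $h\le\frac12$. Our proof of Theorem 2 combines their auxiliary sequence with the virtual iterates of Mania et al. (2017). Our Lyapunov function adapts those of Attouch et al. (2019) and Apidopoulos et al. (2020) for undelayed, weakly damped NAG.

The Huber lower bound follows Drori and Teboulle (2014), and the interpolation argument follows Taylor et al. (2017). Goujaud et al. (2023) built rotating counterexamples for heavy ball. Spirals, including their realization from rest, give sharp linear rates for undelayed methods with constant parameters in Pokutta and Stellato (2026), Pasechnyuk-Vilensky and Takáč (2026) and Hernanz (2026). In particular, Pokutta and Stellato superpose spirals according to a probability measure, as we do. Our recursion is delayed and time-varying, so our spirals decay polynomially and rotate more and more slowly.

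## 5 Examples

We report no training experiments. This section evaluates (4) in several cases.

### 5.1 Increasing the Number of Stages

For method (1) we obtain:

| Learning rate | Delay | Worst-case error $\mathcal E_t$ |
|---|---|---|
| $\eta\le1/((4\tau-2)\beta)$ | $\tau\ge1$ | $\Theta(1/t)$ |
| $\eta=1/\beta$ | $\tau=0$ | $\Theta(1/t)$ |
| $\eta=1/\beta$ | $\tau=1$ | $t^{-(2\sqrt{30}-10)+o(1)}$ |
| $\eta=1/\beta$ | $\tau\ge2$ | $t^{2\tau-7/2+o(1)}$ |

The first two rows follow from Corollary 1. In the third, $\Psi(q,r)=3(1-q)-(2-q)r+2r^2$ for $q\in[0,1]$, and its minimum over $r$ vanishes when $q^2+20q-20=0$. In the fourth, $\Psi(\frac72-2\tau,r)=(1-r)(2\tau-\frac12-2r)$, which is nonnegative and vanishes at $r=1$.

An eight-stage pipeline has $\tau=7$. It therefore has worst-case rate $O(1/t)$ exactly when $\eta\le1/(26\beta)$.

### 5.2 Effect of the Momentum Schedule

Let $\eta=1/\beta$ and $m=1$. For $\tau=1$ we have $\Psi(1,r)=2a-4-(a-1)r+ar^2$, so $O(1/t)$ holds exactly when $a\ge1+\sqrt{8/7}\approx2.07$. For $\tau\ge2$, Proposition 1 applies for every $a$.

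### 5.3 No Delay

Let $a=2$ and $\tau=m=0$. After its first step, (2) is heavy ball with momentum $k/(k+2)$ and step size $\alpha_0/(k+2)$, where $\alpha_0=2\eta$. Corollary 1 and Theorem 1(ii) show that the condition $\alpha_0\le1/\beta$ of Ghadimi et al. (2015) is also necessary for a dimension-free $O(1/t)$ rate.

## 6 Conclusion

We determined the worst-case exponent of the discounted Nesterov method under delay, together with the exact learning rate threshold for $O(1/t)$ convergence. The learning rate must shrink in proportion to the delay unless the look-ahead grows with it.

When $p<1$, our lower bound loses a factor $t^{o(1)}$ and uses a dimension that grows with $t$. The exponent in fixed dimension remains open. Our analysis is for exact gradients and convex objectives, so it does not contradict the NAdam experiments of Ajanthan et al. (2025).

## A Theoretical Analysis

### A.1 Normalization and Notation

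After rescaling and translating, we may assume $\beta=1$, $\eta=h$, $w^*=0$ and $f^*=0$. Write $\delta_t=f(x_t)$, $v_t=w_t-w_{t-1}$, and $\Delta X_t=X_{t+1}-X_t$ for any sequence $X$. Then
$$
v_{t+1}=\gamma_tv_t-h(1-\gamma_t)\bar g_t.\tag{5}
$$
In particular, if $\|\nabla f\|\le G$ everywhere and the delay is fixed, then $\|v_t\|\le hG$ for all $t$.

We use the standard inequality (Nesterov, 2004, Theorem 2.1.5)
$$
f(x)-f(y)\le\langle\nabla f(x),x-y\rangle-\tfrac12\|\nabla f(x)-\nabla f(y)\|^2.\tag{6}
$$
Taking either point to be the minimizer gives
$$
\tfrac12\|g_t\|^2\le\delta_t\le\langle g_t,x_t\rangle-\tfrac12\|g_t\|^2.\tag{7}
$$
In A.2 and A.3, all implied constants depend only on $a,m,\tau,h$.

### A.2 Failure of Convergence

*Proof of Proposition 1.* The hypothesis says that $\sigma:=\kappa(\tau-m)-a+\frac12\ge0$, and it forces $\tau\ge1$. Let $N_t=(\kappa w_t^2+tv_t^2)^{1/2}$.

We first show that, for large $w_1$,
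$$
N_{t+1}\ge2^{-1/\tau}N_t>0\qquad\text{for all }t.\tag{8}
$$
For $t>\tau+a$ we have $|\bar g_t|\le|x_{t-\tau}|=O(N_{t-\tau})$. So one step moves the vector $(\sqrt\kappa\,w_t,\sqrt t\,v_t)$ by at most $Ct^{-1/2}(N_t+N_{t-\tau})$. Fix $t_0>\tau+a$ with $3Ct_0^{-1/2}\le1-2^{-1/\tau}$.

Since $|v_t|\le h$, (8) holds for $t<t_0$ once $w_1$ is large. If it holds before some $t\ge t_0$, then $N_{t-\tau}\le2N_t$, and so it holds at $t$.

Now suppose $f(w_t)\to0$. Then $w_t$, $v_t$ and $x_t$ tend to zero, and eventually $\bar g_t=x_{t-\tau}$. By (5) and (8), $v_{t-j}=v_t+O(N_t/t)$ for $j\le\tau$. Hence $x_{t-\tau}=w_t-(\tau-m)v_t+O(N_t/t)$, and
$$
\Delta v_t=-\frac\kappa tw_t+\frac{\sigma-1/2}{t}v_t+O(N_t/t^2).
$$
Up to errors $O(N_t^2t^{-3/2})$, and dropping the index $t$, this gives
$$
\begin{aligned}
\Delta(tv^2)&=2\sigma v^2-2\kappa wv+\kappa^2w^2/t,\\
\Delta(\kappa w^2)&=\kappa v^2+2\kappa wv-2\kappa^2w^2/t,\\
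\Delta(wv)&=v^2-\kappa w^2/t.
\end{aligned}
$$
Let $H_t=N_t^2-(\kappa+\sigma)w_tv_t=N_t^2(1+O(t^{-1/2}))$. The three identities yield
$$
H_{t+1}=H_t\big(1+\sigma/t+O(t^{-3/2})\big),
$$
so $\liminf N_t>0$. As $w_t\to0$, we get $|v_t|\ge c/\sqrt t$ for some $c>0$ and all large $t$. By (5), $\Delta v_t=o(1/t)$, so $v_t$ eventually has constant sign. Then $w_t$ is unbounded, a contradiction. ∎

The start of the run enters only through the fact that the first steps are bounded independently of $w_1$. No warm-up of fixed length with this property changes the conclusion.

### A.3 Convergence Analysis: Upper Bound

*Proof of Theorem 1(i).* Let $p_+=\max\{p,0\}$ and $\xi=p_+(a-2p_+)$. If $p>0$, then $\Psi(p,0)\ge0$ gives $3p\le2a-1$. Adding $p\le1$ gives $2p\le a$. Thus $\xi\ge0$ in all cases. Put $y_t=tv_t$ and
$$
V_t=\kappa t\delta_t+\tfrac12\|y_t+p_+x_t\|^2+\tfrac\xi2\|x_t\|^2,\qquad M_t=R^2+\max_{k\le t}V_k .
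$$
We show that $M_t=O(R^2t^{1-p})$.

**Step 1: sizes.** By (7), $\delta_t=O(M_t/t)$ and $\|g_t\|=O(\sqrt{M_t/t})$. If $p\le0$, then $\|y_t\|=O(\sqrt{M_t})$ directly, and no bound on $\|x_t\|$ will be needed. If $p>0$, then
$$
(y_t+px_t)/p=w_t+(t/p+m\gamma_t)(w_t-w_{t-1}).
$$
So $w_t$ is a convex combination of $w_{t-1}$ and the left side. This gives $\|w_t\|=O(\sqrt{M_t})$, and the same identity then gives $\|y_t\|,\|x_t\|=O(\sqrt{M_t})$.

From now on $t$ is large and $M=M_{t+1}$. The bounds above give
$$
\|\Delta g_t\|\le\|\Delta x_t\|=O(\sqrt M/t),\qquad \bar g_t=g_t+O(\sqrt M/t),\qquad \Delta\delta_t=O(Mt^{-3/2}).
$$
From (5) and $x_t=w_t+m\gamma_ty_t/t$,
$$
\begin{aligned}
\Delta y_t&=-\kappa\bar g_t-(a-1)y_t/t+O(\sqrt M\,t^{-3/2}),\\
t\,\Delta x_t&=y_t-(1+m)\kappa g_t+O(\sqrt M/t).
\end{aligned}\tag{9}
$$

Write $X_t\preceq Y_t$ if
$$
X_t-Y_t\le\Delta\Gamma_t+O(M_{t+1}t^{-3/2})\quad\text{for some sequence }\Gamma_t=O(M_tt^{-1/2}),
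$$
and write $X_t\simeq Y_t$ if this holds with equality. We will use the following *shift rule*: if $X_t=O(M_{t+1}t^{-1/2})$ and $j$ is fixed, then $X_t\simeq X_{t-j}$. To see it, take $\Gamma_t=X_{t-1}+\dots+X_{t-j}$.

**Step 2: the delay terms.** Let $B_t=t\langle\Delta g_t,\Delta x_t\rangle$. It is nonnegative by convexity, and it is $O(M/t)$. We claim
$$
B_t\simeq\kappa\|g_t\|^2,\qquad
\langle g_t-\bar g_t,y_t\rangle\preceq\tau B_t,\qquad
p\delta_t-p_+\langle\bar g_t,x_t\rangle\preceq-\tfrac{|p|}2\|g_t\|^2.\tag{10}
$$
The first relation holds because $\langle g_t,y_t\rangle=O(M_tt^{-1/2})$ and, by (9),
$$
\Delta\langle g_t,y_t\rangle=\langle\Delta g_t,y_t\rangle+\langle g_{t+1},\Delta y_t\rangle=B_t-\kappa\|g_t\|^2+O(Mt^{-3/2}).
$$
For $p\le0$, the third relation follows from the left inequality of (7). The remaining claims depend on the delay model.

*Fixed or time-varying delay.* Since $y_t-y_{t-j}=O(\sqrt{M/t})$ for $j\le\tau$,
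$$
\langle g_t-\bar g_t,y_t\rangle=\sum_{j=1}^{\tau_t}\langle\Delta g_{t-j},y_t\rangle=\sum_{j=1}^{\tau_t}B_{t-j}+O(Mt^{-3/2}).
$$
The last sum is at most $\sum_{j=1}^\tau B_{t-j}\simeq\tau B_t$. For $p>0$, let $k=t-\tau_t$. Up to $O(Mt^{-3/2})$ we have $\langle\bar g_t,x_t\rangle=\langle g_k,x_k\rangle$, $\delta_k=\delta_t$ and $\|g_k\|^2=\|g_t\|^2$. So (7) at index $k$ gives the third relation.

*Stage-dependent delay.* Merge stages with equal delay, which leaves at most $\tau+1$ blocks. The expansions (9), and hence the first relation, hold in each block. So does the last displayed identity, with $\tau_i$ in place of $\tau_t$. Therefore
$$
\langle g_t-\bar g_t,y_t\rangle\simeq\sum_i\tau_i\kappa\|g_t^{(i)}\|^2\le\tau\kappa\|g_t\|^2\simeq\tau B_t .
$$
For $p>0$, the shift rule gives
$$
\langle\bar g_t,x_t\rangle\simeq\sum_i\langle g^{(i)}_{t-\tau_i},x^{(i)}_{t-\tau_i}\rangle\simeq\langle g_t,x_t\rangle,
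$$
and (7) applies. This proves (10).

**Step 3: the drift.** We drop the index $t$. By (6),
$$
t\Delta\delta\le t\langle g,\Delta x\rangle+B-\tfrac t2\|\Delta g\|^2 .
$$
Together with (9), this gives
$$
\begin{aligned}
\Delta(t\delta)&\preceq\delta+B+\langle g,y\rangle-(1+m)\kappa\|g\|^2-\tfrac t2\|\Delta g\|^2,\\
\Delta\tfrac12\|y+p_+x\|^2&\simeq-\kappa\langle\bar g,y+p_+x\rangle-\tfrac{a-1-p_+}{t}\langle y,y+p_+x\rangle+\tfrac{\kappa^2}2\|g\|^2,\\
\Delta\tfrac\xi2\|x\|^2&\simeq\tfrac\xi t\langle x,y\rangle .
\end{aligned}
$$
Also $V\ge\kappa t\delta+\frac12\|y\|^2+p_+\langle x,y\rangle$. In the resulting bound on $\Delta V-(1-p)V/t$, the terms in $\langle x,y\rangle$ cancel by the choice of $\xi$. Using $2p_++p=2p+|p|$, we obtain
$$
\begin{aligned}
\Delta V-\tfrac{1-p}{t}V\preceq{}&\kappa\big(p\delta-p_+\langle\bar g,x\rangle\big)+\kappa\langle g-\bar g,y\rangle+\kappa B\\
&-(m+\tfrac12)\kappa^2\|g\|^2-\tfrac{\kappa t}2\|\Delta g\|^2-\tfrac{2a-1-2p-|p|}{2t}\|y\|^2 .
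\end{aligned}
$$
Apply (10) and $\|y\|^2/t\simeq t\|\Delta x\|^2$ to get
$$
\Delta V-\tfrac{1-p}{t}V\preceq-\tfrac t2\Big[(2a-1-2p-|p|)\|\Delta x\|^2-\big(2\kappa(\tau-m)+\kappa-|p|\big)\langle\Delta g,\Delta x\rangle+\kappa\|\Delta g\|^2\Big].
$$
By convexity and smoothness, $\langle\Delta g,\Delta x\rangle=r\|\Delta x\|^2$ for some $r\in[0,1]$. By Cauchy–Schwarz, $\|\Delta g\|\ge r\|\Delta x\|$. So the bracket is at least $\Psi(p,r)\|\Delta x\|^2\ge0$.

**Step 4: summation.** We have found $\Gamma_t=O(M_tt^{-1/2})$ such that $U_t=V_t-\Gamma_t$ satisfies
$$
U_{t+1}\le\big(1+\tfrac{1-p}t\big)U_t+Ct^{-3/2}M_{t+1}
$$
for all $t\ge t_0$. Enlarge $t_0$, depending only on the parameters, so that also $|\Gamma_t|\le M_t/2$ and $4Ct^{-3/2}\le\frac12$ for $t\ge t_0$.

Let $\bar U_t=\max\{M_{t_0},U_{t_0},\dots,U_t\}$. Then $M_t\le2\bar U_t+M_t/2$, so $M_t\le4\bar U_t$. It follows that
$$
(1-4Ct^{-3/2})\,\bar U_{t+1}\le\big(1+\tfrac{1-p}t\big)\bar U_t .
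$$
Hence $M_t=O(M_{t_0}t^{1-p})$. Since $\|g_k\|\le\|x_k\|$, the first $t_0$ steps give $M_{t_0}=O(R^2)$. Finally, $\|w_t-x_t\|=O(\sqrt{M_t}/t)$ and smoothness give $f(w_t)=O(M_t/t)=O(R^2t^{-p})$. ∎

### A.4 Convergence Analysis: Lower Bound

*Proof of Theorem 1(ii).* For the first claim let $G=1/(2ht+1)$ and $w_1=1$. Take the Huber function equal to $x^2/2$ for $|x|\le G$ and to $G|x|-G^2/2$ otherwise. By (5), $w_{t+1}\ge1-hGt\ge G$. Thus
$$
f(w_{t+1})\ge G(1-hGt)-G^2/2=\frac1{4ht+2}.
$$
Assume now that $p<1$.

**Step 1: interpolation.** Given triples $(x_i,g_i,f_i)$, put $n_i=x_i-g_i$, $\varphi_i=f_i-\frac12\|g_i\|^2$ and
$$
Q_{ij}=f_i-f_j-\langle g_j,x_i-x_j\rangle-\tfrac12\|g_i-g_j\|^2=\varphi_i-\varphi_j-\langle g_j,n_i-n_j\rangle .
$$
Suppose all $Q_{ij}\ge0$. Then $\varphi(n)=\sup_j\{\varphi_j+\langle g_j,n-n_j\rangle\}$ is closed and convex, with $\varphi(n_i)=\varphi_i$ and $g_i\in\partial\varphi(n_i)$.

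Its Moreau envelope $f(x)=\min_n\{\varphi(n)+\frac12\|x-n\|^2\}$ is convex and $1$-smooth. At $x_i$ the minimum is attained at $n_i$, so $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$. If the $g_i$ are bounded, then $\varphi$ and $f$ are Lipschitz.

We always include the triple $(0,0,0)$, with index $*$. This makes the origin a minimizer with value $0$.

**Step 2: parameters.** We need a pair $(q,r)$ with $0<r<1$ and
$$
-2\kappa r(1-r)<\Psi(q,r)<0.\tag{11}
$$
Let $q(r)$ be the unique root of $\Psi(\cdot,r)$. It is continuous, and its minimum on $[0,1]$ is $p$. Take $r\in(0,1)$ near a minimizer, and then $q$ slightly above $q(r)$. This gives (11) with $q>p$ arbitrarily close to $p$.

If $p<0$, we can also take $q=0$. Indeed $\Psi(0,0)>0>\Psi(0,r')$ for some $r'$, and any $r$ slightly above the last zero of $\Psi(0,\cdot)$ before $r'$ satisfies (11).

It therefore suffices to construct, for each pair satisfying (11), a function with $f(w_t)\ge ct^{-q}$ whose gradients are bounded if $q\ge0$.

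Fix such a pair. Let $\nu$ be a probability measure with a $C^\infty$ density supported in a short compact interval around $\sqrt{\kappa r}$. From now on $r$ denotes the function $r(\omega)=\omega^2/\kappa$. We take the interval so short that $0<r<1$ and (11) hold throughout it. We work in $L^2(\nu;\mathbb C)$ with the real inner product $\operatorname{Re}\int\bar AB\,d\nu$.

**Step 3: the spirals.** Set $w_t=0$ for $t\le2\tau+2$, and afterwards
$$
w_t(\omega)=t^{-q/2}e^{2i\omega\sqrt t}.
$$
Define $x_t$ by (2), and define $g_t$ for $t\ge1$ by solving (5) at step $t+\tau$. Then the recursion holds at every step, and $x_t=g_t=0$ for $t\le\tau+1$.

Let $\varepsilon=t^{-1/2}$. For fixed $j$ and large $t$, the ratio $w_{t+j}/w_t$ is analytic in $(\varepsilon,\omega)$ near $\varepsilon=0$, and
$$
w_{t+j}/w_t=\exp\big(i\omega j\varepsilon-\tfrac12qj\varepsilon^2-\tfrac14i\omega j^2\varepsilon^3+O(\varepsilon^4)\big).
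$$
With $k=t+\tau$, it follows that
$$
v_{k+1}-\gamma_kv_k=w_k\big(-\omega^2\varepsilon^2+i\omega(a-q-\tfrac12)\varepsilon^3+O(\varepsilon^4)\big).
$$
Hence $x_t=w_tX(\varepsilon,\omega)$ and $g_t=w_tG(\varepsilon,\omega)$, where $X$ and $G$ are analytic near $\varepsilon=0$ and
$$
X=1+im\omega\varepsilon+O(\varepsilon^2),\qquad G=rX(1+i\psi\varepsilon)+O(\varepsilon^2),\qquad \omega\psi=\kappa r(\tau-m)-a+\tfrac12+q .
$$
So $n_t=w_tN$ with $N=X-G$, and
$$
\bar NG=r(1-r+i\psi\varepsilon)+O(\varepsilon^2).\tag{12}
$$
Let $\Lambda=\omega\psi+\frac12|q|(1-r)$. Then $2\Lambda=-\Psi(q,r)-\kappa r(1-r)$, so (11) says exactly that
$$
2|\Lambda|<\kappa r(1-r).\tag{13}
$$

We assign function values $f_t=\varphi_t+\frac12\|g_t\|^2$ as follows.

- If $q\ge0$, let $\varphi_t=\langle g_t,n_t\rangle$. Then $Q_{ts}=\langle n_t,g_t-g_s\rangle$, and we set $(A_t,B_t)=(n_t,g_t)$.
- If $q<0$, let $\varphi_t=0$. Then $Q_{st}=\langle g_t,n_t-n_s\rangle$, and we set $(A_t,B_t)=(g_t,n_t)$.

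In both cases the quantities $Q_{ij}$ are the numbers $J_{ts}=\langle A_t,B_t-B_s\rangle$, with $A_*=B_*=0$. Let $(A,B)$ be the corresponding ordering of the functions $N$ and $G$.

**Step 4: late indices.** We show that there is $t_1$ with $J_{ts}\ge0$ whenever $s,t\ge t_1$. Put $u=2(\sqrt s-\sqrt t)$, so that $\sqrt{s/t}=1+u\varepsilon/2$. Then $t^qJ_{ts}=K(0,\varepsilon)-K(u,\varepsilon)$, where
$$
K(u,\varepsilon)=(1+u\varepsilon/2)^{-q}\operatorname{Re}\int\overline{A(\varepsilon,\omega)}\,B\Big(\frac{\varepsilon}{1+u\varepsilon/2},\omega\Big)e^{i\omega u}\,d\nu .
$$
For bounded $u$ and small $\varepsilon$ this function is smooth, and $K(u,0)=\int r(1-r)\cos(\omega u)\,d\nu$. We treat three ranges of $u$.

*Small $|u|$.* By (12), with the upper sign for $q\ge0$,
$$
\partial_uK(0,\varepsilon)=\mp\varepsilon\int r\Lambda\,d\nu+O(\varepsilon^2),\qquad -\partial_u^2K(0,0)=\Xi:=\int\kappa r^2(1-r)\,d\nu .
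$$
By (13), $\lambda:=|\int r\Lambda\,d\nu|<\Xi/2$. For $|u|\le u_0\le1$, Taylor's theorem gives
$$
K(0,\varepsilon)-K(u,\varepsilon)\ge\tfrac12u^2\big(\Xi-O(u_0+\varepsilon)\big)-|u|\,\varepsilon\,\big(\lambda+O(\varepsilon)\big).
$$
For distinct integers $s,t$ we have $|u|\ge(t+1)^{-1/2}\ge\varepsilon(1-\varepsilon^2)$. So the right side is positive once $u_0$ and $\varepsilon$ are small.

*Large $|u|$.* The prefactor $(s/t)^{-q/2}$ is at most $(1+|u|)^{|q|}$. The amplitude $\overline{A(t^{-1/2},\omega)}B(s^{-1/2},\omega)$ has each $\omega$-derivative bounded uniformly over large $s,t$. Repeated integration by parts therefore bounds the integral by $C_j|u|^{-j}$ for every $j$. Hence there is $u_1$ such that $|K(u,\varepsilon)|\le K(0,0)/2<K(0,\varepsilon)$ for $|u|\ge u_1$ and all large $s,t$.

*Intermediate $|u|$.* Since $\nu$ has a density, $K(u,0)<K(0,0)$ on the compact set $u_0\le|u|\le u_1$. By uniform continuity, $K(u,\varepsilon)<K(0,\varepsilon)$ there for small $\varepsilon$.

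This proves the claim. We take $t_1\ge\max\{ma,\tau+2\}$ so large that also $J_{t*}=t^{-q}K(0,\varepsilon)>0$ for $t\ge t_1$. Trivially $J_{*s}=0$.

Moreover, $J_{ts}$ is bounded below over *all* pairs. The terms $\langle A_t,B_t\rangle$ are positive for $t\ge t_1$. If exactly one of $s,t$ is below $t_1$, its vector is one of finitely many smooth functions of $\omega$. The same integration by parts then shows that $\langle A_t,B_s\rangle$ is bounded.

**Step 5: starting from rest.** Run (2) on $f^0(x)=\frac\mu2\max\{x,0\}^2$ from $w^0_1=1$, where $0<\mu<1$. Since $f^0$ is $\mu$-smooth, its triples satisfy
$$
Q^0_{ij}\ge\tfrac12(\mu^{-1}-1)(g_i^0-g_j^0)^2 .
$$
We show that, for small $\mu$, the early gradients of this run are separated from all the others.

For $t\le t_1$ we have $x_t^0=1-\mu b_t+O(\mu^2)$, where $-b_t$ is the query sequence started at $0$ with all $g_t=1$ for $t\ge1$. In that run, (5) shows that the velocities are nonincreasing, and negative from $t=\tau+2$ on. As $\gamma_t$ is nondecreasing, $b_t$ is strictly increasing for $t\ge\tau+1$. So for small $\mu$,
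$$
x^0_1=\dots=x^0_{\tau+1}>x^0_{\tau+2}>\dots>x^0_{t_1}>0 .
$$
All gradients of $f^0$ are nonnegative, so $v^0_{t+1}\le d^0_t\le0$. For $t\ge t_1\ge ma$, this gives
$$
\Delta x_t^0=(1+m\gamma_{t+1})v^0_{t+1}-md^0_t\le\big(1-m(1-\gamma_{t+1})\big)d_t^0\le0 .
$$
Identify the indices $1,\dots,\tau+1$, whose triples coincide in both constructions. Then there is $c_0>0$ such that $Q^0_{ij}\ge c_0$ whenever $i\ne j$ and at least one of them is below $t_1$.

Now form the triples
$$
\big(x_t^0\oplus\rho x_t,\ \ g_t^0\oplus\rho g_t,\ \ f^0(x_t^0)+\rho^2f_t\big)
$$
in $\mathbb R\oplus L^2(\nu;\mathbb C)\cong\ell^2$. Their interpolation quantities are $Q^0_{ij}+\rho^2Q_{ij}$. By Step 4, all of them are nonnegative for small $\rho>0$. Step 1 then gives a convex $1$-smooth $f$, with bounded gradients if $q\ge0$.

Both components satisfy the linear relations (2). By induction, the method started at $1\oplus0$ produces exactly the iterates $w_t^0\oplus\rho w_t$. Convexity at the query point gives
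$$
f(w_t^0\oplus\rho w_t)\ge\big[f^0(x_t^0)-mg_t^0d_t^0\big]+\rho^2\big[f_t+\langle g_t,w_t-x_t\rangle\big].
$$
The first bracket is nonnegative. For large $t$ the second is at least $\frac12\|g_t\|^2-O(t^{-q-1/2})$, and $\|g_t\|^2\sim t^{-q}\int r^2d\nu$. This proves (ii).

Finally, restrict $f$ to the span of the starting point and the first $t$ gradients. This finite-dimensional subspace contains the origin, and the first $t$ steps are unchanged. Thus $\mathcal E_t\ge c\,(t+1)^{-q}$ for large $t$. Together with (i), this gives the last assertion of Theorem 1. ∎

### A.5 Explicit Constants

*Proof of Theorem 2.* Here $a=2$, $m=1$ and $h\le1/(4\tau-2)\le\frac12$.

**Step 1: averaging form.** Let $z_t=w_t+td_t$. Direct substitution in (1) gives, for $t\ge1$,
$$
z_{t+1}=z_t-2hg_{t-\tau},\qquad tw_{t+1}=(t-1)w_t+z_{t+1},\qquad tx_t=(t-1)w_t+z_t .
$$
Let $s_t=w_1-2h\sum_{k\le t}g_k$, so that $z_t=s_{t-\tau-1}$. Then
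$$
tx_t-(t-1)x_{t-1}=z_t-2hg_{t-\tau-1}=\tfrac12(s_t+s_{t-1})+2he_t,
$$
where $e_t=\frac12g_t+\sum_{j=1}^\tau g_{t-j}-g_{t-\tau-1}$.

Add the right inequality of (7) to $t-1$ times (6) at $(x_t,x_{t-1})$:
$$
t\delta_t-(t-1)\delta_{t-1}\le\frac{\|s_{t-1}\|^2-\|s_t\|^2}{4h}+2h\langle g_t,e_t\rangle-\tfrac12\|g_t\|^2-\tfrac{t-1}2\|g_t-g_{t-1}\|^2 .
$$
Fix $T\ge\tau+2$. Put $b_t=g_t-g_{t-1}$, $S=\sum_{t=1}^T\|g_t\|^2$ and $D=\sum_{t=2}^T(t-1)\|b_t\|^2$. Summing over $t\le T$ gives
$$
T\delta_T\le\frac{R^2}{4h}+2h\sum_{t=1}^T\langle g_t,e_t\rangle-\frac{S+D}2.\tag{14}
$$

**Step 2: the quadratic form.** Let $C_j=\sum_{t=j+1}^T\langle g_t,g_{t-j}\rangle$. Then
$$
\sum_{t=1}^T\langle g_t,e_t\rangle=\tfrac12S+\sum_{j=1}^{\tau-1}C_j+(C_\tau-C_{\tau+1}).
$$
By polarization,
$$
2C_j=\sum_{t=j+1}^T\|g_t\|^2+\sum_{t=1}^{T-j}\|g_t\|^2-\sum_{t=j+1}^T\|g_t-g_{t-j}\|^2 .
$$
This gives $C_j\le S-\frac12\|g_1\|^2$ for $j\ge1$. It also gives
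$$
2(C_\tau-C_{\tau+1})\le\|g_{\tau+1}\|^2+\|g_{T-\tau}\|^2+\sum_{t=\tau+2}^T\big(\|g_t-g_{t-\tau-1}\|^2-\|g_{t-1}-g_{t-\tau-1}\|^2\big).
$$
The summand equals $\|b_t\|^2+2\sum_{j=1}^\tau\langle b_t,b_{t-j}\rangle$. Since $x_1=\dots=x_{\tau+1}$, we have $g_{\tau+1}=g_1$ and $b_2=\dots=b_{\tau+1}=0$.

Apply $2\langle b,b'\rangle\le\|b\|^2+\|b'\|^2$ to the pairs whose indices are both at least $\tau+2$. An index $k\ge\tau+2$ has at most $k-\tau-2$ earlier partners and at most $\tau$ later ones. So $\|b_k\|^2$ receives total weight at most $k-1$, and the sum is at most $D$.

Let $\chi=1$ if $\tau=1$ and $\chi=0$ otherwise. We have shown
$$
\sum_{t=1}^T\langle g_t,e_t\rangle\le(\tau-\tfrac12)S+\tfrac12D+\tfrac\chi2\|g_1\|^2+\tfrac12\|g_{T-\tau}\|^2 .
$$
Insert this in (14). The bound on $h$ makes the coefficients of $S$ and $D$ nonpositive. Using $\|g_1\|\le R$ and (7),
$$
T\delta_T\le\frac{R^2}{4h}+\chi hR^2+2h\,\delta_{T-\tau}.\tag{15}
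$$

**Step 3: induction.** We claim that $t\delta_t\le L:=(\frac1{4h}+1)R^2$ for all $t$. For $t\le\tau+1$ we have $\delta_t\le R^2/2$, so $t\delta_t\le(\tau+\frac12)R^2\le L$.

For $T\ge\tau+2$, it suffices by (15) to show $2h\delta_{T-\tau}\le R^2/2$. If $T-\tau\le\tau+1$, this follows from $\delta_{T-\tau}\le R^2/2$. Otherwise $T-\tau\ge3$, and the induction hypothesis gives $2h\delta_{T-\tau}\le2hL/3\le R^2/2$.

**Step 4: the iterates.** By the definition of $x_{t+1}$,
$$
2t\,w_{t+1}=(t+1)x_{t+1}+(t-1)w_t .
$$
So by convexity, $F_t=tf(w_{t+1})$ satisfies
$$
F_t\le\tfrac12(t+1)\delta_{t+1}+\tfrac12F_{t-1},\qquad F_0=0 .\tag{16}
$$
Hence $F_t\le L$, which is the first claim.

If $\tau\ge2$, (15) gives $T\delta_T\le\frac{R^2}{4h}+\frac{2hL}{T-\tau}$ uniformly in $f$. With (16), this yields $\limsup t\,\mathcal E_t\le\frac1{4h}$. The matching lower bound is $\mathcal E_t\ge1/(4ht+2)$ from Theorem 1(ii). ∎
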